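# Root-M Estimation of the One-way ANOVA Model in Surveys Drawn from Sorted Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Within clusters, surveys often sort the frame and then draw a systematic sample or one unit per stratum. Many joint inclusion probabilities are then zero, which rules out weighted pairwise likelihood. We study the one-way analysis of variance (ANOVA) model with $M$ independent clusters of fixed, known size $N$. We assume that the pairs (sort key, residual) are i.i.d. with one unknown law, independently of the cluster effects, that weights and fourth moments are bounded, and that the list position of each sampled unit is released. The key is unobserved, and its relation to the residual is unrestricted.

We give closed-form estimators of both variance components that converge at rate $M^{-1/2}$. They need only marginal weights and positions under any design that samples independently, however informatively, from strata of at most $N-2$ consecutive positions. For designs that select positions independently of the responses, we give a necessary and sufficient condition for this rate to be attainable uniformly. For equal-probability systematic sampling of $n\ge2$ units, the condition is arithmetic. It can fail only in three residue classes of $N$ modulo $2n$, and we list the failures exactly. When it fails, no estimator is uniformly faster than $M^{-1/3}$, even with normal effects and residuals.

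## 1 Introduction

The survey literature offers two ways to estimate a mixed model under informative sampling. The first raises likelihood contributions to stagewise marginal weights (Pfeffermann et al., 1998; Rabe-Hesketh and Skrondal, 2006). It is generally biased when within-cluster samples stay small (Korn and Graubard, 2003). The second weights pairs of units by inverse joint inclusion probabilities (Rao et al., 2013; Yi et al., 2016; Lumley and Huang, 2023). It is consistent for small clusters, but every pair in a cluster must have a positive probability of selection. The pseudo-EM method of Slud (2020a) is consistent when sampling within clusters is noninformative. Slud (2020b) gives informative designs under which marginal weights do not identify the parameters; see also Lee et al. (2026, Section 3.7).

Our focus is a routine situation that these methods do not cover. The students of a school, or the dwellings of an area, are listed in an order related to the response, and the sample is spread along the list. Some pairs can then never be sampled together, so even complete knowledge of the design does not supply pairwise weights.

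Savitsky, Williams and Srivastava (2020) single out these designs. They propose a double-weighted pseudo posterior for the one-way ANOVA model, and suggest that stratifying or sorting within clusters makes marginal weights sufficient, or nearly so. We ask whether some estimator makes that suggestion exactly true, with the within-cluster sample size held fixed.

The answer is positive for stratified lists, and for systematic sampling outside an explicit set of list lengths. It requires the list positions and the assumptions stated in the abstract. The positive results follow from one identity, which converts a weighted sum of observable cross products into a function of the means at each position. We also prove a converse: for designs that select positions independently of the responses, a uniform rate $M^{-1/2}$ is possible only if such an identity exists.

The identity extends a classical device from order statistics, in which an integral over a triangle is unfolded into an integral over a square. That device expresses the product moment of the extremes of an even-sized sample through single moments (Govindarajulu, 1963; see also Joshi and Balakrishnan, 1982, and David and Nagaraja, 2003). We do not claim it as new. Our contribution is its use for variance components, the converse, and the resulting classification of designs. Athey and Haile (2002) and Cho et al. (2024) study a related problem, the separation of a common additive effect from order statistics of the responses themselves. Here the order comes from an arbitrary unobserved key.

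We proceed to describe the model and the source of the bias in double weighting.

## 2 Mixed Effects Estimation on Sorted Lists

Each cluster $h=1,\ldots,M$ contains $N$ units, which are sorted by a key. The response at list position $r$ is

$$y_{rh}=\mu+a_h+\epsilon_{rh},\qquad r=1,\ldots,N. \tag{1}$$

Before sorting, the residuals are i.i.d. After sorting, they are dependent and their means vary with $r$. The target is $\theta=(\mu,\sigma_a^2,\sigma_\epsilon^2)$. We drop $h$ when discussing a single cluster.

Suppose for now that all clusters are sampled, and that $n\geq2$ units per cluster are drawn with equal probability. Let $\bar y$ and $\bar Y$ be the sample and population means of a cluster. Write $V=E(\bar y-\bar Y)^2$ for the design variance averaged over the model. Then

$$\operatorname{Var}(\bar y)=\sigma_a^2+\sigma_\epsilon^2/N+V. \tag{2}$$

With unit weights $N/n$, the integrated pseudo likelihood of Savitsky et al. (2020) is the likelihood of a cluster of size $N$ that has mean $\bar y$ and within sum of squares $(N/n)\sum(y_r-\bar y)^2$. That sum of squares has expectation $(N-1)\sigma_\epsilon^2-NV$. The maximizer for $\sigma_a^2$ therefore converges to

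$$\sigma_a^2+\frac{N}{N-1}\,V. \tag{3}$$

Sorting helps to the extent that it reduces $V$, which supports their intuition. However, $V>0$ even for a randomly ordered list, where their residual balance condition holds. We therefore do not rely on their consistency theorem.

Removing the bias in (3) amounts to estimating $V$. A single systematic sample admits no design-unbiased variance estimator, and the usual remedies model the trend or the correlation along the list (Madow and Madow, 1944; Cochran, 1946; Wolter, 1984; Opsomer et al., 2012). We use replication over clusters instead.

## 3 Consistency of the Estimators

### 3.1 Preliminaries

A probability integral transform, with ties broken at random, makes the keys uniform on $(0,1)$. Let $U_1<\cdots<U_N$ be the sorted keys of a cluster. The density of $U_r$ is

$$b_r(u)=N\binom{N-1}{r-1}u^{r-1}(1-u)^{N-r}.$$

For $r<s$, the density of $(U_r,U_s)$ on the triangle $u<v$ is

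$$b_{rs}(u,v)=\frac{N!\;u^{r-1}(v-u)^{s-r-1}(1-v)^{N-s}}{(r-1)!\,(s-r-1)!\,(N-s)!}.$$

We regard $b_{rs}$ as a polynomial on the whole plane. These polynomials form a basis for those of total degree at most $N-2$.

For a real array $c=(c_{rs})_{r<s}$, put $P_c=\sum c_{rs}b_{rs}$. We call $c$ **reflective** if

$$P_c(u,v)=P_c(v,u),$$

and **normalized** if $\sum c_{rs}=1$.

### 3.2 Assumptions

**(A1) Population.** The effect $a$ has mean zero and variance $\sigma_a^2$. Before sorting, the $N$ pairs (key, residual) are i.i.d. and independent of $a$. The residual has mean zero and variance $\sigma_\epsilon^2$. Also $Ea^4+E\epsilon^4\le C_0$.

**(A2) Sampling design.** The clusters, together with their design variables and selection indicators, are i.i.d. Cluster $h$ is selected with probability $\pi_h$. If it is selected, its positions have inclusion indicators $\delta_{rh}$, with first- and second-order probabilities $\pi_{r|h}$ and $\pi_{rs|h}$. These probabilities are conditional on all values in the cluster and may depend on them arbitrarily. We require $\pi_h,\pi_{r|h}\ge\pi_*>0$.

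**(A3) Released data.** The analyst knows $N$ and sees $w_h=1/\pi_h$ for each sampled cluster. For each sampled unit, the analyst sees its cluster, its position $r$, its response and $w_{r|h}=1/\pi_{r|h}$.

**(A4) Usable pairs.** For $(r,s)$ in a fixed set $\mathcal E$, we have $\pi_{rs|h}\ge\pi_*^2$, and $w_{rs|h}=1/\pi_{rs|h}$ can be computed from the released data whenever both units are sampled.

Assumption (A1) allows sorting on the response itself, on a noisy proxy, or on a variable with a rough or periodic relation to the response. It does require that this relation be the same in all clusters. Nothing is assumed about joint probabilities outside $\mathcal E$. In Sections 4 and 5, (A4) follows from (A3) and the form of the design.

### 3.3 Weighted Sum of Cross Products

Write $P_c(u,v)=\sum_{j,k}p_{jk}u^jv^k$. For vectors $\nu,\nu'$ of length $N$, define

$$\eta_j(\nu)=\frac1N\sum_{r=1}^N\frac{\binom{r-1}{j}}{\binom{N-1}{j}}\,\nu_r,\qquad q_c(\nu,\nu')=\frac12\sum_{j,k}p_{jk}\,\eta_j(\nu)\,\eta_k(\nu').$$

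**Proposition 1.** *Assume (A1), and let $c$ be reflective. Let $f,\tilde f$ be square-integrable functions of the residual, and put $\nu^f_r=Ef(\epsilon_r)$. Then*

$$\frac12\sum_{r<s}c_{rs}\,E\big[f(\epsilon_r)\tilde f(\epsilon_s)+\tilde f(\epsilon_r)f(\epsilon_s)\big]=q_c(\nu^f,\nu^{\tilde f}). \tag{4}$$

*In particular, if $c$ is also normalized and $\nu_r=Ey_r-\mu$, then*

$$\sigma_a^2=\sum_{r<s}c_{rs}\,E[(y_r-\mu)(y_s-\mu)]-q_c(\nu,\nu). \tag{5}$$

All proofs are in the appendices.

An individual covariance between sorted residuals generally depends on details of the key that the $N$ position means do not reveal. In a reflective combination, those details cancel.

### 3.4 Main Results for $\theta$

For a cluster statistic $T_h$, let $\langle T\rangle=\sum w_hT_h/\sum w_h$, where the sums run over sampled clusters. Define

$$\hat\mu=\frac{\langle\sum_r\delta_rw_ry_r\rangle}{\langle\sum_r\delta_rw_r\rangle},\qquad \hat\nu_r=\langle\delta_rw_r(y_r-\hat\mu)\rangle,$$

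$$\hat\sigma_a^2=\Big\langle\sum_{r<s}c_{rs}\delta_r\delta_sw_{rs}(y_r-\hat\mu)(y_s-\hat\mu)\Big\rangle-q_c(\hat\nu,\hat\nu), \tag{6}$$

$$\hat\sigma_\epsilon^2=\Big\langle N^{-1}\sum_r\delta_rw_r(y_r-\hat\mu)^2\Big\rangle-\hat\sigma_a^2 .$$

**Theorem 2.** *Assume (A1)–(A4), and let $c$ be a normalized reflective array supported on $\mathcal E$. There is a constant $C$, depending only on $C_0,\pi_*,N$ and $c$, such that*

$$P\big(\|\hat\theta-\theta\|>x/\sqrt M\big)\le C/x^2\qquad\text{for }0<x\le\sqrt M .$$

*For each fixed population law and design, $\sqrt M(\hat\theta-\theta)$ is asymptotically normal with mean zero, and the delta-method estimator of its covariance is consistent.*

For the converse, call a design **positional** if the sampled positions are drawn from a fixed, known distribution, independently of the values in the cluster. Such a design can still be highly informative, because the list is sorted. Take $\mathcal E=\{(r,s):\pi_{rs}>0\}$ and define

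$$\gamma^2=\inf\Big\{\sum_{(r,s)\in\mathcal E}\frac{c_{rs}^2}{\pi_{rs}}:\ c\text{ normalized, reflective and supported on }\mathcal E\Big\},$$

with $\gamma=\infty$ if there is no such array.

**Theorem 3.** *Suppose that all clusters are sampled and that the design is positional. Fix $\mu$, $\sigma_a^2\ge0$ and $\sigma_\epsilon^2>0$ with $3\sigma_a^4+3\sigma_\epsilon^4<C_0$. For all large $M$ there are two populations satisfying (A1), with normal effects, normal residuals and parameters tending to these values, that have the following property. Every estimator of $\sigma_a^2$ errs by at least*

$$\Delta_M=\begin{cases}\gamma\,\sigma_\epsilon^2/(4\sqrt M),&\gamma<\infty,\\[2pt] c_0\,\sigma_\epsilon^2\,M^{-1/3},&\gamma=\infty,\end{cases}$$

*with probability at least $1/3$ under one of them. The constant $c_0>0$ depends only on the design.*

*Consequently, for a positional design with all $\pi_r>0$, the variance components can be estimated at rate $M^{-1/2}$ uniformly over (A1) if and only if $\gamma<\infty$.*

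Two comments are in order. First, Theorem 2 needs no normality, while Theorem 3 holds even when normality is known. Second, $\gamma$ also measures the size of the error. Suppose that all clusters are sampled, $\sigma_a^2=0$, and the key is independent of the residual. The products in (6) are then uncorrelated, and estimating the means contributes only $O_P(M^{-1})$. The minimizing array therefore gives asymptotic standard deviation $\gamma\sigma_\epsilon^2/\sqrt M$, which matches Theorem 3 at that point up to an absolute factor.

The identity also recovers more than variances, by an argument in the style of Kotlarski (1967).

**Corollary 4.** *Under the assumptions of Theorem 2, the characteristic functions of $a$ and $\epsilon$ are identified in a neighborhood of zero. Hence both laws are identified among laws that are determined by their moments.*

## 4 Design Study 1: Stratified Lists

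Divide the list into fixed strata of consecutive positions, each containing at most $K$ units. Given the values in the cluster, sample the strata independently. The design inside a stratum may be unknown and arbitrarily informative. For example, it may draw one unit with probability proportional to a function of its residual.

Two units in different strata have $w_{rs|h}=w_{r|h}w_{s|h}$. Thus (A4) holds for all such pairs.

**Theorem 5.** *Assume (A1)–(A3) for such a design, with $K\le N-2$. Let $L$ be the even member of $\{K+1,K+2\}$, and put*

$$c_{rs}=\binom{s-r-1}{L-2}\Big/\binom NL .$$

*This array is normalized and reflective, with $P_c=L(L-1)(v-u)^{L-2}$, and it is supported on pairs in different strata. Theorem 2 therefore applies with marginal weights and positions alone. Its constant $C$ depends only on $C_0,\pi_*$ and $K$, and not on $N$.*

Two sampled units per cluster are thus enough, provided that they come from two strata of at least two units each. The coefficient $c_{rs}$ is the probability that $r$ and $s$ are the first and last members of a random subset of $L$ positions. Since $L>K$, those two positions cannot share a stratum.

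## 5 Design Study 2: Systematic Sampling

Let $N>n\ge2$ and $\kappa=N/n$. Draw $\omega$ uniformly from $(0,\kappa]$, and select the positions $\lceil\omega+j\kappa\rceil$ for $j=0,\ldots,n-1$. Every unit has weight $\kappa$, and

$$\pi_{r,r+\ell}=\frac1\kappa\sum_{j=1}^{n-1}\big(1-|\ell-j\kappa|\big)_+ . \tag{7}$$

A pair can therefore be observed exactly when its lag $\ell$ belongs to

$$D=\{\lfloor j\kappa\rfloor,\lceil j\kappa\rceil:\ 1\le j\le n-1\}.$$

Call $(N,n)$ **exceptional** if one of the following holds:

1. $N\equiv0\pmod{2n}$;
2. $n$ is odd and $N\equiv n\pmod{2n}$;
3. $N\equiv1\pmod{2n}$, other than $N=2n+1$ with $n\ge3$.

**Theorem 6.** *Assume (A1)–(A3), with equal-probability systematic sampling within clusters.*

*(a) If $(N,n)$ is not exceptional, then Theorem 2 applies, so $\theta$ is estimated at rate $M^{-1/2}$.*

*(b) If $(N,n)$ is exceptional, then $\gamma=\infty$, and the $M^{-1/3}$ lower bound of Theorem 3 applies.*

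*(c) Suppose that $\kappa$ is an integer and that the positions in (A3) are replaced by the order of the sampled units, so that the random start is withheld. Then the $M^{-1/3}$ lower bound holds whether or not $(N,n)$ is exceptional.*

The arrays in part (a) are explicit. When $N$ is even, take any odd $\ell\in D$ and set

$$c_{r,r+\ell}=(-1)^{r-1},\qquad 1\le r\le N-\ell. \tag{8}$$

When $N$ is odd, take an odd $\ell$ with $\ell,\ell+1\in D$ and set

$$c_{r,r+\ell}=(-1)^{r-1}\frac{N+1-2r-\ell}{N},\qquad c_{r,r+\ell+1}=(-1)^{r-1}\frac{\ell}{N}, \tag{9}$$

for all $r$ for which these pairs exist. All other entries are zero.

With $n=5$, for instance, the rate $M^{-1/2}$ is attainable for lists of 39 or 42 units, and unattainable for lists of 40 or 41.

Protection against every sort key has a price. When $\kappa\ge3$ is an odd integer and $n$ is even, Appendix E shows that

$$\gamma^2=\frac{\kappa^2}{1+\frac13+\cdots+\frac1{n-1}}. \tag{10}$$

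For fixed $n$, the unavoidable error in these designs thus grows in proportion to the sampling interval.

## 6 Application: The Variance of a Systematic Sample

**Corollary 7.** *Assume (A1)–(A3), with equal-probability systematic sampling. If $(N,n)$ is not exceptional, then*

$$\hat V=\langle(\bar y-\hat\mu)^2\rangle-\hat\sigma_a^2-\hat\sigma_\epsilon^2/N$$

*estimates the model-averaged design variance $V$ at rate $M^{-1/2}$, uniformly over (A1). If $(N,n)$ is exceptional, no estimator does.*

As an illustration, take $N=6$ and $n=2$. The possible samples are $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$, so twelve of the fifteen pairs are never observed. The array (8) with $\ell=3$ has

$$P_c(u,v)=180\{v(1-v)-u(1-u)\}^2 .$$

With $\tilde y_r=y_r-\mu$, Equation (5) becomes

$$\sigma_a^2=E[\tilde y_1\tilde y_4-\tilde y_2\tilde y_5+\tilde y_3\tilde y_6]+\tfrac1{20}(2\nu_2+3\nu_3+3\nu_4+2\nu_5)^2 .$$

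Suppose that the residuals are uniform and that the list is sorted on them. The formulas $EU_r=r/7$ and $\operatorname{Cov}(U_r,U_s)=r(7-s)/392$ give the following exact asymptotic biases.

| Estimator of $\sigma_a^2$ | Bias divided by $\sigma_\epsilon^2$ |
|---|---|
| Double weighting, Equation (3) | $8/35$ |
| Covariance of the sampled pairs | $-2/7$ |
| The same, after centering at position means | $5/49$ |
| Equation (6) | $0$ |

The third row shows that adjusting for position as a fixed effect does not remove the bias.

## 7 Discussion

Zero joint inclusion probabilities need not prevent estimation of variance components at the parametric rate. Under (A1)–(A3), marginal weights and list positions suffice for the stratified designs of Section 4 and for all nonexceptional systematic designs. Among positional designs, reflective arrays give a complete test. If cluster sizes vary over a finite set and the variance components do not depend on size, one suitable size with positive frequency is enough.

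The results have limits. They use list positions, and Theorem 6(c) shows that these cannot in general be dropped. They assume a common relation between key and residual across clusters. They do not cover systematic sampling with unequal probabilities that depend on the responses. Finally, in the exceptional cases we exclude rates faster than $M^{-1/3}$ but do not determine the minimax rate. The constant in that bound may be very small for long lists.

## References

Athey, S. and Haile, P. A. (2002). Identification of standard auction models. *Econometrica* 70, 2107–2140.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* 2, 1034–1039.

Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. *Quantitative Economics* 15.

Cochran, W. G. (1946). Relative accuracy of systematic and stratified random samples for a certain class of populations. *Ann. Math. Statist.* 17, 164–177.

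David, H. A. and Nagaraja, H. N. (2003). *Order Statistics*, 3rd ed. Wiley.

Govindarajulu, Z. (1963). On moments of order statistics and quasi-ranges from normal populations. *Ann. Math. Statist.* 34, 633–651.

Joshi, P. C. and Balakrishnan, N. (1982). Recurrence relations and identities for the product moments of order statistics. *Sankhyā B* 44, 39–49.

Korn, E. L. and Graubard, B. I. (2003). Estimating variance components by using survey data. *JRSS B* 65, 175–190.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Lee, J., Williams, M. R. and Savitsky, T. D. (2026). Design effect ratios for Bayesian survey models. arXiv:2603.07791.

Lumley, T. and Huang, X. (2023). Weighted composite likelihood for linear mixed models in complex samples. arXiv:2311.13048.

Madow, W. G. and Madow, L. H. (1944). On the theory of systematic sampling, I. *Ann. Math. Statist.* 15, 1–24.

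Opsomer, J. D., Francisco-Fernández, M. and Li, X. (2012). Model-based non-parametric variance estimation for systematic sampling. *Scand. J. Statist.* 39, 528–542.

Pfeffermann, D., Skinner, C. J., Holmes, D. J., Goldstein, H. and Rasbash, J. (1998). Weighting for unequal selection probabilities in multilevel models. *JRSS B* 60, 23–40.

Rabe-Hesketh, S. and Skrondal, A. (2006). Multilevel modelling of complex survey data. *JRSS A* 169, 805–827.

Rao, J. N. K., Verret, F. and Hidiroglou, M. A. (2013). A weighted composite likelihood approach to inference for two-level models from survey data. *Survey Methodology* 39, 263–282.

Savitsky, T. D., Williams, M. R. and Srivastava, S. (2020). Pseudo Bayesian estimation of one-way ANOVA model in complex surveys. arXiv:2004.06191.

Slud, E. V. (2020a). Model-assisted estimation of mixed-effect model parameters in complex surveys. U.S. Census Bureau Research Report RRS2020-05.

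Slud, E. V. (2020b). Nonidentifiability of mixed-model parameters under informative sampling using only single-inclusion weights. *JSM Proceedings*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wolter, K. M. (1984). An investigation of some estimators of variance for systematic sampling. *JASA* 79, 781–790.

Yi, G. Y., Rao, J. N. K. and Li, H. (2016). A weighted composite likelihood approach for analysis of survey data under two-level models. *Statistica Sinica* 26, 569–587.

## Appendix A: Proofs of Proposition 1 and Corollary 4

**Proposition 1.** Let $G(u)=E[f(\epsilon)\mid\text{key}=u]$, and define $\tilde G$ from $\tilde f$ in the same way. Given the keys, the sorted residuals are independent, and the law of $\epsilon_r$ depends only on $U_r$ (Bhattacharya, 1974). The left side of (4) therefore equals

$$\frac12\iint_{u<v}\{G(u)\tilde G(v)+\tilde G(u)G(v)\}P_c(u,v)\,du\,dv .$$

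Since $P_c$ is symmetric, this is

$$\frac12\iint_{[0,1]^2}G(u)\tilde G(v)P_c(u,v)\,du\,dv=\frac12\sum_{j,k}p_{jk}\int G(u)u^jdu\int\tilde G(v)v^kdv .$$

The factorial moments of the binomial distribution give

$$\sum_r\binom{r-1}jb_r(u)=N\binom{N-1}ju^j .$$

Because $\nu^f_r=\int Gb_r$, it follows that $\int G(u)u^jdu=\eta_j(\nu^f)$. This proves (4).

The effect $a$ is centered and independent of the sorted residuals, so $E[(y_r-\mu)(y_s-\mu)]=\sigma_a^2+E\epsilon_r\epsilon_s$. Taking $f$ and $\tilde f$ to be the identity gives (5). ∎

**Corollary 4.** Weighting identifies the law of each $y_r$, and the law of $(y_r,y_s)$ for each $(r,s)\in\mathcal E$. Let $\psi$ be the characteristic function of $\mu+a$. Let $I(\alpha,\beta)$ be the common value in (4) for $f(\epsilon)=e^{i\alpha\epsilon}$ and $\tilde f(\epsilon)=e^{i\beta\epsilon}$.

If $y$ replaces $\epsilon$ in (4), the left side becomes $\psi(\alpha+\beta)I(\alpha,\beta)$ and the right side becomes $\psi(\alpha)\psi(\beta)I(\alpha,\beta)$. Both are identified. The function $I$ is continuous and $I(0,0)=1$, so the ratio $\psi(\alpha+\beta)/\{\psi(\alpha)\psi(\beta)\}$ is identified near the origin.

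Two candidates for $\log\psi$ thus differ near zero by a continuous additive function, which must be linear. The identified mean $\mu$ forces this difference to vanish. Finally, dividing the characteristic function of an unsorted response by $\psi$ gives that of $\epsilon$ near zero. ∎

## Appendix B: Proof of Theorem 2

The variance estimators are invariant under shifts of $y$, and $\hat\mu$ is equivariant, so take $\mu=0$. Let $I_h$ indicate selection of cluster $h$. Let $Z_h$ be $I_hw_h$ times the vector with the following entries:

- the constant $1$;
- $N^{-1}\sum_r\delta_rw_ry_r^k$, for $k=0,1,2$;
- $\eta_j\big((\delta_rw_ry_r^k)_r\big)$, for $k=0,1$ and $j\le\deg P_c$;
- $\sum_{r<s}c_{rs}\delta_r\delta_sw_{rs}T_{rs}$, for $T_{rs}=1$, $y_r+y_s$ and $y_ry_s$.

The $Z_h$ are i.i.d. Their expectations are those of the corresponding unweighted sums over the complete cluster, because the weights are inverse conditional inclusion probabilities.

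The coefficients of $\eta_j$ lie in $[0,1/N]$. Each entry of $Z_h$ is therefore bounded by $C_1(1+N^{-1}\sum_ry_r^2)$, where $C_1$ depends only on $\pi_*$ and $N^2\max|c_{rs}|$. The sum $\sum_ry_r^2$ is unchanged by sorting. Hence the second moments of the entries are bounded in terms of $C_0$ and $C_1$.

Expanding (6) shows that $\hat\theta=H(\bar Z)$ for a rational function $H$ determined by $P_c$. Its denominators are products of powers of two entries of $\bar Z$, and both of these entries have expectation one. Proposition 1 gives $H(EZ)=\theta$.

The function $H$ is Lipschitz on the ball of radius $1/2$ about $EZ$, with a constant depending only on $P_c,C_0,C_1$. Chebyshev's inequality gives the stated bound. The central limit theorem and the delta method give asymptotic normality. Consistency of the covariance estimator follows from the law of large numbers for $Z_hZ_h^{\top}$. ∎

## Appendix C: Proof of Theorem 3

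Let $\mathcal G$ be the space of bounded functions on $[0,1]$ that are orthogonal to all polynomials of degree less than $N$. For $g\in\mathcal G$ and $(r,s)\in\mathcal E$, put

$$Q_{rs}(g)=\iint_{u<v}g(u)g(v)b_{rs}(u,v)\,du\,dv .$$

### C.1 Covariances that sorting can conceal

**Lemma 8.** *Suppose that $q\in\mathbb R^{\mathcal E}$ satisfies $\sum c_{rs}q_{rs}=0$ for every reflective $c$ supported on $\mathcal E$. Then $q=Q(g_0)-Q(g_1)$ for some $g_0,g_1\in\mathcal G$.*

*Proof.* Let $v_j=j/(N+1)$. Set $g=(-1)^j\binom Nj$ on $[v_j,v_{j+1})$ for $j=0,\ldots,N$. An $N$th finite difference annihilates polynomials of degree less than $N$, so $g\in\mathcal G$. Moreover, $g$ jumps at each of $v_1,\ldots,v_N$.

The map $f\mapsto Q(g+f)-Q(g-f)$ from $\mathcal G$ to $\mathbb R^{\mathcal E}$ is linear. It suffices to show that every $c$ orthogonal to its range is reflective.

Put $A(u,v)=P_c(u,v)-P_c(v,u)$. Since $\int_0^1P_c(v,u)g(u)\,du=0$, we have

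$$\sum c_{rs}\{Q_{rs}(g+f)-Q_{rs}(g-f)\}=2\int_0^1f(v)H_c(v)\,dv,$$

where

$$H_c(v)=\int_0^vA(u,v)g(u)\,du .$$

If this vanishes for all $f\in\mathcal G$, then $H_c$ is a single polynomial on $[0,1]$.

On each interval between knots, $H_c$ is given by a polynomial. The polynomials on the two sides of $v_j$ differ by a nonzero multiple of $J(v_j,v)$, where $J(x,v)=\int_x^vA(u,v)\,du$. Thus $J(v_j,\cdot)\equiv0$ for $j=1,\ldots,N$. The degree of $J$ in $x$ is at most $N-1$, so $J\equiv0$. Differentiating in $x$ gives $A\equiv0$. ∎

By duality in the Euclidean norm $(\sum\pi_{rs}x_{rs}^2)^{1/2}$, the distance from the all-ones vector to the space of vectors $q$ in Lemma 8 is $1/\gamma$. Choose a closest $q$ and corresponding functions $g_0,g_1$. Then

$$\sum_{(r,s)\in\mathcal E}\pi_{rs}(1-q_{rs})^2=\gamma^{-2}. \tag{11}$$

### C.2 Two normal populations

Let $\varphi$ be the standard normal density. For small $t>0$, put $\rho=t^2$ and $\tau(e)=e\,1\{|e|\le t^{-1/2}\}$. In population $i\in\{0,1\}$, give the key $u$ and a standardized residual $e$ the joint density

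$$\varphi(e)\{1+t\,g_i(u)\tau(e)\}.$$

This is positive for small $t$, and its marginals are exactly uniform and standard normal.

Let $a\sim\mathcal N(0,\sigma_a^2)$ and $\xi\sim\mathcal N(0,1)$ be independent of each other and of all keys and residuals. Define

$$\text{population 0:}\quad y_r=\mu+a+\sigma_\epsilon e_r,$$

$$\text{population 1:}\quad y_r=\mu+a+\sigma_\epsilon\big(\sqrt\rho\,\xi+\sqrt{1-\rho}\,e_r\big).$$

In population 1 the cluster effect is $a+\sigma_\epsilon\sqrt\rho\,\xi$. Both populations satisfy (A1) for small $t$, and their random effect variances differ by $\rho\sigma_\epsilon^2$.

Revealing $a$ can only help the analyst. We may therefore compare the laws of the standardized responses $(y_r-\mu-a)/\sigma_\epsilon$.

### C.3 Distance between the observed laws

Fix a sample $S$. All densities and norms below are relative to the standard normal law on $\mathbb R^S$, and sums over pairs are within $S$. In population $i$, the vector $e_S$ has density

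$$F_i(e)=E\prod_{r\in S}\{1+t\,g_i(U_r)\tau(e_r)\}.$$

The term linear in $t$ vanishes, because $\int g_ib_r=0$. Also $\|\tau-e\|_4=O(t^k)$ for every $k$. Hence

$$F_i=1+t^2\sum_{r<s}Q_{rs}(g_i)\,e_re_s+O_{L^4}(t^3), \tag{12}$$

and $F_i=1+O(t^{1/2})$ uniformly in $e$. The standardized responses of population 0 have density $L_0=F_0$.

For population 1, introduce a reference model in which $e'$ is standard normal and $e=\sqrt\rho\,\xi\mathbf 1+\sqrt{1-\rho}\,e'$. Let $\lambda$ be the density of this equicorrelated normal vector $e$. The standardized responses then have density

$$L_1(e)=\lambda(e)\,E[F_1(e')\mid e],$$

where the conditional expectation is taken in the reference model. The normal density and conditioning formulas give

$$\lambda=1+\rho\sum_{r<s}e_re_s+O_{L^4}(\rho^2),\qquad E[e'_re'_s\mid e]=e_re_s+O(\rho)(1+\|e\|^2).$$

For any function $R$, the Cauchy–Schwarz and Jensen inequalities give

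$$\big\|\lambda\,E[R(e')\mid e]\big\|_2\le\|\lambda\|_3^{3/4}\,\|R\|_4 .$$

We apply this bound to the remainder in (12). Since $\rho=t^2$, we obtain

$$L_1-L_0=t^2\sum_{r<s}(1-q_{rs})\,e_re_s+O_{L^2}(t^3). \tag{13}$$

The products $e_re_s$ are orthonormal, and $L_0\to1$ uniformly. Averaging over $S$ and using (11), the chi-squared divergence for one cluster satisfies

$$\chi^2\le(1+o(1))\,\big(t^2/\gamma+C't^3\big)^2,$$

where $C'$ depends only on the design.

If $\gamma<\infty$, take $t^2=\gamma/(2\sqrt M)$. If $\gamma=\infty$, take $t^2=2c_0M^{-1/3}$ with $c_0$ sufficiently small. In either case $M\chi^2\le1/4+o(1)$.

The total variation distance between the laws of the $M$ clusters is at most $\frac12(e^{M\chi^2}-1)^{1/2}$, which is less than $1/3$ for large $M$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), any estimator errs by at least $\rho\sigma_\epsilon^2/2=\Delta_M$ with probability at least $1/3$ under one of the populations.

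The final equivalence follows by combining this bound with Theorem 2. ∎

## Appendix D: Proof of Theorem 5

Draw $L$ of the $N$ positions uniformly at random. The first and last are $r$ and $s$ with probability $c_{rs}$, so $c$ is normalized.

The selected keys are $L$ i.i.d. uniform variables. Their minimum and maximum have density $L(L-1)(v-u)^{L-2}$, and this density equals $\sum c_{rs}b_{rs}$. It is a symmetric polynomial because $L$ is even.

If $c_{rs}\ne0$, then $s-r\ge L-1\ge K$, so the two positions lie in different strata.

Finally, $0\le c_{rs}\le L(L-1)/\{N(N-1)\}$, and $P_c$ does not depend on $N$. All constants in Appendix B are therefore bounded in terms of $C_0,\pi_*$ and $K$. ∎

## Appendix E: Proofs of Theorem 6 and Corollary 7

The points $\omega+j\kappa$ have constant intensity $1/\kappa$ on $(0,N]$. Positions $r$ and $r+\ell$ are both selected when one of these points lies in $(r-1,r]$ and its translate by some $j\kappa$ lies in $(r+\ell-1,r+\ell]$. This gives (7), and with it (A4).

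### E.1 A criterion on the lags

**Lemma 9.** *Let $\mathcal E$ consist of all pairs whose lag belongs to a set $D\subset\{1,\ldots,N-1\}$. A normalized reflective array supported on $\mathcal E$ exists if and only if $D$ contains an odd $\ell$ for which either $N$ is even or $\ell+1\in D$.*

*Proof.* Use the coordinates $d=v-u$ and $z=1-u-v$. Exchanging $u$ and $v$ changes the sign of $d$ and fixes $z$.

*Sufficiency.* By the binomial theorem,

$$\sum_{r=1}^{N-\ell}(-1)^{r-1}b_{r,r+\ell}=\frac{N!}{(\ell-1)!\,(N-\ell-1)!}\;d^{\,\ell-1}z^{\,N-\ell-1}. \tag{14}$$

This polynomial is symmetric when $\ell$ is odd. If $N$ is even, the number of terms is odd, so the coefficients sum to one. This proves that (8) is normalized and reflective.

If $N$ is odd, apply (14) to a list of length $N-1$. Deleting a random unit from a list of length $N$ gives

$$b^{(N-1)}_{rs}=N^{-1}\{r\,b_{r+1,s+1}+(s-r)\,b_{r,s+1}+(N-s)\,b_{rs}\}.$$

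Substitution preserves both the polynomial and the sum of the coefficients, and it yields (9).

*Necessity.* The polynomials $b_{r,r+i+1}$, for fixed $i$, span $d^i$ times the homogeneous polynomials of degree $N-2-i$ in $u$ and $1-v$. The sum of these two variables is $1-d$, and their difference is $z$. Any array supported on $\mathcal E$ therefore has

$$P_c=\sum_kz^kF_k(d),\qquad F_k(d)=\sum_{\substack{i+1\in D\\ i\le N-2-k}}\beta_{ki}\,d^i(1-d)^{N-2-k-i}.$$

The array is reflective exactly when every $F_k$ is even.

Suppose that it is reflective and that $F_k\ne0$. Let $i$ be the smallest index with $\beta_{ki}\ne0$. Then $i$ is even, so $\ell=i+1$ is an odd member of $D$. The coefficient of $d^{i+1}$ must vanish, which gives

$$\beta_{k,i+1}=(N-2-k-i)\,\beta_{ki}. \tag{15}$$

Here coefficients outside the range of summation are zero.

The map $(u,v)\mapsto(1-v,1-u)$ preserves the triangle $u<v$, fixes $d$ and changes the sign of $z$. Terms with odd $k$ thus integrate to zero over the triangle. Since $\iint_{u<v}P_c=\sum c_{rs}$, a normalized array has $F_k\ne0$ for some even $k$.

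If $N$ is odd, the factor $N-2-k-i$ in (15) is odd for that $k$, and hence nonzero. Then $\beta_{k,i+1}\ne0$, so $\ell+1\in D$. ∎

### E.2 Parts (a) and (b)

Write $N=nk+p$ with $0\le p<n$.

Suppose first that $p=0$. Then $k\ge2$ and $D=\{k,2k,\ldots,(n-1)k\}$, which contains no consecutive lags. The criterion of Lemma 9 holds exactly when $k$ is odd and $n$ is even. The failures are cases 1 and 2.

Now suppose that $p\ge1$, so that $k,k+1\in D$. The criterion holds if $N$ is even or $k$ is odd. It remains to consider even $k$ and odd $p$.

- If $p\ge3$, take $j=\lfloor n/p\rfloor+1$. Then $j\le n-1$ and $n<jp<2n$. Hence $jk+1$ and $jk+2$ both belong to $D$, and the criterion holds.
- If $p=1$, then $D=\{jk,\,jk+1:1\le j\le n-1\}$. An odd lag $jk+1$ has its successor in $D$ only if $k=2$ and $j\le n-2$. The criterion thus holds exactly when $k=2$ and $n\ge3$. The failures are case 3.

Theorems 2 and 3 now give parts (a) and (b).

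### E.3 Part (c) and Equation (10)

Let $\kappa\ge2$ be an integer, so that $D$ contains no consecutive lags. By (15), every nonzero $F_k$ in a reflective array has $i=N-2-k$ and is a single monomial. By (14) and the linear independence of the $b_{rs}$, the reflective arrays are exactly the linear combinations of the alternating arrays at the odd lags in $D$.

Suppose that $\kappa$ is odd and $n$ is even. For each odd $j$, the alternating array at lag $j\kappa$ is normalized and has $\sum c_{rs}^2/\pi_{rs}=\kappa^2(n-j)$. These arrays have disjoint supports. Minimizing over combinations whose coefficients sum to one gives (10).

Now withhold the start. For $0\le j<j'\le n-1$, group the $\kappa$ pairs $(r+j\kappa,\,r+j'\kappa)$, $r=1,\ldots,\kappa$, into one class. A reflective array alternates in sign along each class, so the only one that is constant on every class is zero.

By linear duality, the class averages of the vectors $q$ in Lemma 8 can therefore take arbitrary values. Choose $q$ with every class average equal to one.

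The observed densities are the averages of $L_0$ and $L_1$ over the $\kappa$ starts. In the average of (13), the term of order $t^2$ vanishes. Hence $\chi^2=O(t^6)$, and the last step of Appendix C gives the $M^{-1/3}$ bound. ∎

### E.4 Corollary 7

The argument of Appendix B shows that $\operatorname{Var}(\bar y)$ and $\sigma_a^2+\sigma_\epsilon^2$ can always be estimated at rate $M^{-1/2}$, uniformly over (A1). Equation (2) can be written as

$$V=\operatorname{Var}(\bar y)-\frac{\sigma_a^2+\sigma_\epsilon^2}{N}-\Big(1-\frac1N\Big)\sigma_a^2 .$$

Thus $V$ can be estimated uniformly at that rate if and only if $\sigma_a^2$ can. Substituting the estimators gives $\hat V$, and Theorem 6 completes the proof. ∎
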